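# Soft edge limits of the transition to unitary symmetry for isotropic Gaussian initial conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forrester, Nagao and Honner computed the soft edge correlations of the orthogonal-unitary and symplectic-unitary transitions, and gave a fluctuation formula with constant $2/\beta$. We determine the possible soft edge limits when the initial condition is any centred Gaussian Hermitian $N\times N$ matrix with $\mathbb E H^2=I$ and covariance operator of norm at most $K/N$, with $K$ fixed. No independence, decay of correlations or symmetry is assumed. Limits exist along subsequences. Each is determined by a finite dimensional algebra of approximate symmetries carrying a semigroup, and every such structure occurs for some $K$. The limit is one of the two known transitions, up to a shift of the parameter, or the unitary equilibrium, exactly when the spectral gap of $B\mapsto\mathbb E HBH$ is much larger than $N^{-1/3}$. In every case the constant in the fluctuation formula is an integer between $1$ and $K$.

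## 1 Introduction

A random Hamiltonian with orthogonal or symplectic symmetry passes to the unitary class when time reversal invariance is broken. Dyson's model of this passage [1] starts from an $N\times N$ Hermitian matrix $H$ and sets

$$H(\tau)=e^{-\tau}H+G(\tau),\qquad \mathbb E\,G_{ab}(\tau)G_{cd}(\tau')=\big(e^{-|\tau-\tau'|}-e^{-\tau-\tau'}\big)\frac{\delta_{ad}\delta_{bc}}N, \tag{1.1}$$

where $G$ is a centred Gaussian Hermitian process independent of $H$. With the spectrum normalized to end at $2$, the soft edge variables are

$$M=N^{1/3},\qquad H_t=H(t/M),\qquad X_j(t)=M^2\big(\lambda_j(H_t)-2\big). \tag{1.2}$$

Eigenvalues are counted with multiplicity. Convergence of the edge process will mean joint convergence in law of finitely many sums $\sum_jf_i(X_j(t_i))$, with $t_i\ge0$ and each $f_i$ continuous and zero on a left half line.

For $H$ from the GOE ($\beta=1$) or the GSE ($\beta=4$), Forrester, Nagao and Honner [2] obtained the limiting correlations as quaternion determinants. They also gave a formula for slowly varying linear statistics of the limit. For real even $\varphi\in C_c^\infty(\mathbb R)$ put

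$$f_\varphi(X)=\int_{\mathbb R}\varphi(u)\cos(u\sqrt{-X})\,du,\qquad A_\alpha(\varphi,t)=\sum_jf_\varphi\big(X_j(\alpha t)/\alpha^2\big).$$

In this notation the formula of [2, Section 5.4] reads

$$\lim_{\alpha\to\infty}{\rm Cov}\big(A_\alpha(\varphi,0),A_\alpha(\psi,t)\big)=\frac2\beta\int_0^\infty u\,\varphi(u)\psi(u)e^{-ut}\,du. \tag{1.3}$$

It is natural to ask which other transitions, and which other constants, can arise from a Gaussian initial condition. We answer both questions for centred Gaussian Hermitian matrices satisfying

$$\mathbb E H^2=I,\qquad \mathbb E|{\rm Tr}\,HB|^2\le\frac KN{\rm Tr}\,B^*B\quad\text{for all }B, \tag{1.4}$$

with $K$ independent of $N$. These conditions are assumed throughout. The covariance is otherwise arbitrary and may be degenerate.

Universality of the orthogonal-unitary transition at the edge is known for independent entries, by Feldheim and Sodin [3] for symmetric distributions and by Eisley and Zhang [4] for sums of generalized Wigner matrices. Alt, Erdős, Krüger and Schröder [5] proved Tracy–Widom universality for correlated matrices. Their entries need not be Gaussian, but the correlations must decay and the covariance must be nondegenerate within the real or the complex class. Mesoscopic statistics of correlated matrices are studied in [6]. Under (1.4) alone, the inequalities of Bandeira, Boedihardjo and van Handel [7] bound the spectrum to precision $N^{-1/4}$, up to logarithms. This is far from the edge scale $N^{-2/3}$.

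In Section 2 we attach an algebra of approximate symmetries to a sequence of such matrices, and state the results. Section 3 treats the finite system. We use the Chebyshev expansion of [3, 8], but a diagram is now a network of arbitrary covariance tensors and cannot be evaluated by counting index loops. Instead it is bounded through an ordering problem on graphs, which is solved in Appendix A. The thermodynamic limit is taken in Section 4.

In Section 5 we show that the constant $2/\beta$ in (1.3) is always replaced by a positive integer. So no ensemble in (1.4) has a smaller constant than the GUE. In particular, the value $1/2$ given in [2] for the symplectic case must be corrected to $2$ when all $N$ levels are counted. We also find the exact condition under which the transitions of [2] and the unitary equilibrium are the only limits.

## 2 Approximate symmetries

Define

$$\Phi(B)=\mathbb E\,HBH,\qquad \Psi(B)=\mathbb E\,HBH^T.$$

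By (1.4) and Cauchy–Schwarz these maps are self-adjoint contractions for the Hilbert–Schmidt norm. Also $\Phi(I)=I$, and $\Psi$ commutes with transposition. The matrix elements of both are the covariances $T_{abcd}=\mathbb E H_{ab}H_{cd}$. As a matrix with rows $ab$ and columns $cd$, the tensor $T$ has norm at most $K/N$. Hence

$${\rm Tr}\,\Phi^2={\rm Tr}\,\Psi^2=\sum|T_{abcd}|^2\le\frac KN\,\mathbb E\,{\rm Tr}\,H^2=K. \tag{2.1}$$

Let $B$ be an eigenmatrix of $\Phi$ or $\Psi$ with eigenvalue $\lambda$ and ${\rm Tr}\,B^*B=N$. For unit vectors $x,y$, Cauchy–Schwarz gives $|\lambda x^*By|^2\le\mathbb E\|B^*Hx\|^2\le K$. Thus

$$|\lambda|\,\|B\|\le\sqrt K. \tag{2.2}$$

The two maps can be treated together. On $2N\times2N$ matrices, with normalized trace ${\rm tr}$ and norm $|B|^2={\rm tr}\,B^*B$, put

$$\tilde H=H\oplus H^T,\qquad \mathcal D(B)=\mathbb E\,\tilde HB\tilde H,\qquad e=I\oplus0,\qquad \theta(B)=FB^TF,$$

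where $F$ exchanges the two summands. The map $\mathcal D$ acts as $\Phi$ on the upper left block and as $\Psi$ on the upper right block. It commutes with $*$, with $\theta$ and with multiplication by $e$.

Let $\Lambda_1\ge\Lambda_2\ge\cdots$ be the eigenvalues of $\mathcal D$. Suppose that along a sequence $M(1-\Lambda_d)$ is bounded while $M(1-\Lambda_{d+1})\to\infty$. We then call the first $d$ eigenmatrices *slow*, and write $\mathcal S_N$ for their span.

A *symmetry datum* consists of the following.

* A finite dimensional $C^*$-algebra $\mathcal A$ with a faithful tracial state $\omega$.
* A linear involutive anti-automorphism $\theta$ which preserves $*$ and $\omega$, and a projection $e$ with $\theta(e)=1-e$.
* An operator $\mathcal L$ on $\mathcal A$, self-adjoint for the inner product $\omega(a^*b)$, which commutes with $\theta$ and with multiplication by $e$. The maps $\exp(-u\mathcal L)$, $u\ge0$, are required to be unital and completely positive.

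A sequence *has this datum* if there are unitary identifications of $\mathcal S_N$ with $\mathcal A$ under which $1$, $e$, $*$, $\theta$, ${\rm tr}(BB'B'')$ and $M(1-\mathcal D)$ converge to $1$, $e$, $*$, $\theta$, $\omega(abc)$ and $\mathcal L$. Informally, $\mathcal A$ contains the unitary and antiunitary symmetries that survive at the edge, and $\mathcal L$ gives the rates at which they are broken.

Let $p=\dim e\mathcal Ae$, and let $q_\pm$ be the dimensions of the $\pm1$ eigenspaces of $\theta$ on $e\mathcal A(1-e)$. So $p$ counts the slow eigenmatrices of $\Phi$, while $q_+$ and $q_-$ count the symmetric and antisymmetric ones of $\Psi$. Put

$$\nu=p+q_++q_-=\tfrac12\dim\mathcal A.$$

**Theorem 1.** *(i) Every sequence satisfying (1.4) has a subsequence which has a symmetry datum.*

*(ii) For a sequence satisfying (1.4) which has a datum, the edge process converges, and the limit depends only on the datum.*

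*(iii) Every symmetry datum belongs to a sequence satisfying (1.4) for some $K$.*

**Theorem 2.** *In the limit process of Theorem 1(ii), the variables $A_\alpha(\varphi,t)+2\alpha^3\varphi''(0)$ converge as $\alpha\to\infty$, jointly in law and in moments, to Gaussian variables with mean and covariance*

$$\frac{q_+-q_-}2\int_0^\infty\varphi(u)e^{-ut}du,\qquad \int_0^\infty u\,\varphi(u)\psi(u)\Big(e^{-u|t-t'|}+(\nu-1)e^{-u(t+t')}\Big)du. \tag{2.3}$$

*Thus (1.3) holds with $\nu$ in place of $2/\beta$. Moreover $1\le\nu\le K$, and every positive integer $\nu$ occurs with $K=\nu$.*

**Theorem 3.** *For a sequence as in Theorem 1(ii), the following are equivalent.*

*(a) The second largest eigenvalue of $\Phi$ satisfies $N^{1/3}(1-\lambda_2(\Phi))\to\infty$.*

*(b) The limit is that for the GUE, or is that for the GOE or the GSE with $t$ replaced by $t+t_0$ for some $t_0\ge0$.*

*Under (a), let $\gamma=\lim N^{1/3}(1-\lambda_1(\Psi))$. The limit is that for the GUE if $\gamma=\infty$. Otherwise $t_0=\gamma/2$, and the GOE or the GSE occurs according as the top eigenmatrix of $\Psi$ is symmetric or antisymmetric.*

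### 2.1 Existence of the datum

We prove Theorem 1(i). By (2.1) only boundedly many $\Lambda_j$ exceed $1/2$, so $\mathcal S_N$ is defined along a subsequence. It contains $1$ and $e$, and is invariant under $*$, $\theta$ and multiplication by $e$. By (2.2), $\|B\|\le C|B|$ on $\mathcal S_N$. Choose orthonormal bases, and pass to a subsequence along which all the structures in the definition converge.

The limit is closed under multiplication. To see this, note that

$$\langle B,(1-\mathcal D)B\rangle=\tfrac12\,\mathbb E\big|[\tilde H,B]\big|^2.$$

For unit vectors $B,B'\in\mathcal S_N$, the Leibniz rule and the bound on operator norms show that this form is $O(1/M)$ at $BB'$. So the component of $BB'$ orthogonal to $\mathcal S_N$ has squared norm $O\big(1/(M(1-\Lambda_{d+1}))\big)$, which tends to zero.

Multiplication followed by projection onto $\mathcal S_N$ therefore converges to an associative product. Normalized traces of all products converge to the corresponding values of $\omega$. The limit is a finite dimensional $*$-algebra with a faithful positive trace, and so is a $C^*$-algebra.

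Finally $\mathcal D^{\lfloor uM\rfloor}$ is a completely positive contraction, and on $\mathcal S_N$ it converges to $\exp(-u\mathcal L)$. Passing to the limit gives $\sum_{i,j}\omega\big(c_i^*\exp(-u\mathcal L)(a_i^*a_j)c_j\big)\ge0$ for all $a_i,c_i\in\mathcal A$. This is complete positivity of $\exp(-u\mathcal L)$.

### 2.2 Realization of a given datum

We prove Theorem 1(iii). Split $\mathcal A$ into its minimal $\theta$-invariant central summands. On each of them a $\theta$-invariant trace is unique up to scale. Let $\mathcal A$ act by left multiplication on a direct sum of copies of these summands, with multiplicities chosen so that the normalized trace approximates $\omega$.

The conjugation $Jx=\theta(x^*)$ satisfies $Ja^*J=\theta(a)$, so it exchanges the ranges of $e$ and $1-e$. Take an orthonormal basis of the first range, followed by its image under $J$. For a sequence of $N$ we obtain unital $*$-homomorphisms $\pi$ into the $2N\times2N$ matrices which respect $e$ and $\theta$, with ${\rm tr}\,\pi(a)=\omega(a)+O(1/N)$.

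Let $\pi^\dagger$ be the adjoint of $\pi$, and put

$$\eta=\pi\exp(-\mathcal L/M)\,\pi^\dagger.$$

This map is completely positive and self-adjoint. Taking real and imaginary parts of its Kraus operators gives a centred Gaussian Hermitian matrix $Y$ with $\mathbb E\,YBY=\eta(B)$. Since ${\rm tr}\,(1-e)\eta(e)=0$, the matrix $Y$ commutes with $e$. Hence $(Y+\theta(Y))/\sqrt2$ has the form $H'\oplus H'^T$.

Let $B_j$ be the images under $\pi$ of an orthonormal eigenbasis of $\mathcal L$, with eigenvalues $\gamma_j$. Then

$$\mathbb E\,Y_{ab}Y_{cd}=\frac1{2N}\sum_je^{-\gamma_j/M}(B_j)_{ad}\overline{(B_j)_{bc}},\qquad \|B_j\|\le C.$$

So $H'$ satisfies the second condition in (1.4). The same formula gives $\mathbb E\,YBY^T=(2N)^{-1}\sum_je^{-\gamma_j/M}B_jB^T\bar B_j$, so the cross terms between $Y$ and $\theta(Y)$ are $O(1/N)$. Since $\theta\eta\theta=\eta$, the map $\mathcal D$ of $H'$ is $\eta+O(1/N)$, and $\|\mathbb E H'^2-I\|=O(1/N)$.

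Choose $C$ so that $R=I-(1-C/N)\mathbb E H'^2$ is positive definite. Put $V=R^{1/2}({\rm Tr}\,R/N)^{-1/4}$, and let $G$ be an independent GUE matrix. Then

$$H=(1-C/N)^{1/2}H'+VGV$$

satisfies (1.4), and still $\mathcal D=\eta+O(1/N)$. As $\pi^\dagger\pi=1+O(1/N)$, the space $\mathcal S_N$ is within $O(1/N)$ of $\pi(\mathcal A)$. On it $M(1-\mathcal D)\to\mathcal L$, because $M/N\to0$. This sequence has the given datum.

## 3 The finite system

Each $H_t$ satisfies (1.4). Put $\kappa=e^{-|t-t'|/M}-e^{-(t+t')/M}$. The two-parameter versions of $\Phi$ and $\Psi$ are

$$\begin{aligned}\Phi_{tt'}(B)&=\mathbb E\,H_tBH_{t'}=e^{-(t+t')/M}\Phi(B)+\kappa\,({\rm Tr}\,B/N)\,I,\\ \Psi_{tt'}(B)&=\mathbb E\,H_tBH_{t'}^T=e^{-(t+t')/M}\Psi(B)+\kappa\,B^T/N.\end{aligned}\tag{3.1}$$

They are again self-adjoint contractions. The tensor $\mathbb E(H_t)_{ab}(H_{t'})_{cd}$ obeys the same bounds as $T$.

### 3.1 Expansion in ladders

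Define the polynomials $P_k$ by $P_k(2\cos z)=2\cos kz$. For $k\ge3$, the coefficient of $\lambda^{k-2j}$ in $P_k(\lambda)$ is $(-1)^j$ times the number of ways to choose $j$ disjoint edges in a $k$-cycle.

Represent ${\rm Tr}\,H_t^k$ by $k$ positions on a circle, each with a row index and a column index. Wick's formula gives a sum over pairings of positions. Since $\mathbb E H_t^2=I$, a pair of neighbours can be erased without changing the value. Inclusion–exclusion therefore gives, for $k_i\ge3$,

$$\mathbb E\prod_{i=1}^r{\rm Tr}\,P_{k_i}(H_{t_i})=\sum_\varpi{\rm val}(\varpi), \tag{3.2}$$

where $\varpi$ runs over the pairings in which no two neighbours are paired.

A *sided graph* is a loopless multigraph in which the edges at each vertex are divided into two sides, with at most two edges on each. A vertex has type $(i,j)$, $i\ge j$, if its sides have $i$ and $j$ edges. A 2-cycle is *alternating* if its edges lie on different sides at both of its vertices. The graph is *reduced* if it has no alternating 2-cycle.

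Each $\varpi$ defines a sided graph. The vertices are the pairs, the two sides are the two positions of a pair, and the edges join neighbouring positions. Then ${\rm val}(\varpi)$ is obtained by placing a covariance tensor at each vertex and summing over one index for each edge.

Since $k_i\ge3$, an edge lies in at most one alternating 2-cycle. These 2-cycles therefore link the vertices into disjoint paths, which we call *ladders*, and closed chains, which we call *rings*.

A ring occupies whole circles, in one of two ways.

* It matches two circles of equal length $k$. There are $k$ such matchings in each direction, with total value $k({\rm Tr}\,\Phi_{tt'}^k+{\rm Tr}\,\Psi_{tt'}^k)$.
* It matches opposite points on one circle of even length $k$. The value is ${\rm Tr}(\Psi_{tt}^{k/2}\mathsf T)$, where $\mathsf T$ is transposition.

By (2.1), each of these traces is at most $K$ in modulus.

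A ladder with $\ell$ vertices matches two arcs of length $\ell$. It is *short* if $\ell=1$. Otherwise it is *antiparallel* or *parallel*, and contributes the matrix $\Phi_{tt'}^\ell$ or $\Psi_{tt'}^\ell$ respectively.

Suppose there are $b$ ladders, lying on $r'$ circles. Number the arcs on each circle, starting from the one containing the first position. The *skeleton* $\sigma$ records the number of arcs on each circle, their pairing, and which of the three kinds each ladder is. The pairing of these circles is specified by $\sigma$, the $b$ lengths, and the place of the first position within the first arc of each circle.

Deleting the alternating 2-cycles and the isolated vertices leaves a reduced graph $\Gamma(\sigma)$ with $2b$ edges. It has one vertex of type $(2,2)$ for each short ladder and two of type $(1,1)$ for each other ladder. Conversely, every skeleton with a loopless reduced graph occurs, with all lengths for which $k_i\ge3$.

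### 3.2 Bounds on the diagrams

Fix a linear order on the vertices of a sided graph. At a vertex $v$, count on each side the edges leading to later vertices. Let $\delta_v$ be the absolute difference of the two counts, and put

$$g(\Gamma)=\max_{\text{orders}}\ \sum_v\delta_v.$$

An alternating 2-cycle has no effect on any $\delta_v$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *A reduced sided graph with $m$ edges has $g\ge m/3$.*

**Lemma 2.** *Let a sided graph have $m$ edges and only vertices of types $(1,1)$ and $(2,2)$. If at most $m/480$ vertices lie on cycles of length at most $482$, then $g\ge7m/20$.*

Given an order, regard the tensor at $v$ as an operator from the indices on edges to earlier vertices to the indices on edges to later vertices. The value of the network is a product of these operators, tensored with identities. It is thus bounded by the product of their norms.

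If the split of indices is the split into the two sides, the norm is at most $K/N$. Moving one index across multiplies the norm by at most $\sqrt N$, and $2-\delta_v$ moves suffice. Hence the norm at $v$ is at most $KN^{-\delta_v/2}$.

Take an optimal order for $\Gamma(\sigma)$, and insert the interior vertices of each ladder consecutively between its ends. Each of them acts as one of the contractions (3.1). Omitting the rings, we obtain

$$|{\rm val}|\le K^{2b}N^{-g(\Gamma(\sigma))/2}\le K^{2b}M^{-b}, \tag{3.3}$$

where the last step is Lemma 1. If the interiors of the ladders are replaced by arbitrary operators, the bound is multiplied by their norms.

Now sum over all $k_i\le n$. There are at most $(rn)^b/b!$ choices of lengths, at most $n^{r'}$ choices of first positions, and at most $C^bb!$ skeletons. If Lemma 2 applies to $\Gamma(\sigma)$, then (3.3) gains a factor $N^{-b/60}$.

We show that few skeletons remain. Consider the cubic graph on the $2b$ arcs which joins neighbouring arcs and paired arcs. A cycle of bounded length in $\Gamma(\sigma)$ gives a closed non-backtracking walk of bounded length in this graph, and such a walk contains a cycle. So if the hypothesis of Lemma 2 fails, the cubic graph has at least $cb$ vertex-disjoint cycles of bounded length. All but at most $r$ of them use a pairing edge.

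There are $C^b$ ways to specify a starting arc and a sequence of steps (left, right or across) for each of these cycles. Choose the pairs in order along the cycles. The last pair on each cycle is then forced. Hence at most $C^b(2b)^{b-cb+r}$ skeletons remain.

It follows that the skeletons with $b$ ladders on $r'$ given circles contribute, in absolute value, at most

$$n^{r'}\Big(\frac{Cn}M\Big)^b\big(N^{-b/60}+b^{-cb}\big), \tag{3.4}$$

with $C,c>0$ depending only on $r$ and $K$. For $n\le LM$, with $L$ fixed, this is summable in $b$ uniformly for large $N$. Including the rings gives

$$\sum_{3\le k_1,\dots,k_r\le n}\Big|\mathbb E\prod_{i=1}^r{\rm Tr}\,P_{k_i}(H_{t_i})\Big|\le C_{r,L,K}\,n^r,\qquad n\le LM. \tag{3.5}$$

## 4 The thermodynamic limit

In this section the sequence has a datum, and we prove Theorem 1(ii). For even $\varphi\in C_c^\infty(\mathbb R)$ introduce the polynomial

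$$F_\varphi(\lambda)=\frac1M\Big(\varphi(0)+\sum_{k\ge1}\varphi(k/M)P_k(\lambda)\Big).$$

The variables ${\rm Tr}\,H_t$ and ${\rm Tr}\,H_t^2-N$ have variances at most $K$ and $2K$. Being Gaussian polynomials of degree at most two, they are bounded in every $L^r$. Since $M^2(\varphi(0)-\varphi(2/M))\to-2\varphi''(0)$,

$${\rm Tr}\,F_\varphi(H_t)=-2\varphi''(0)+\frac1M\sum_{k\ge3}\varphi(k/M)\,{\rm Tr}\,P_k(H_t)+o(1) \tag{4.1}$$

in every $L^r$. By (3.5) all moments of (4.1) are bounded.

### 4.1 The moments

Choose orthogonal slow eigenmatrices $B_1=I,B_2,\dots,B_p$ of $\Phi$ and $U_1,U_2,\dots$ of $\Psi$. Normalize them to have squared Hilbert–Schmidt norm $N$, and take $U_j^T=\epsilon_jU_j$ with $\epsilon_j=\pm1$. Along a subsequence they converge, under the identification with $\mathcal A$, to eigenvectors of $\mathcal L$. The formulas below do not depend on this choice.

Each has a rate $\gamma=\lim M(1-\lambda)$. By (3.1), the corresponding rate for $\Phi_{tt'}$ or $\Psi_{tt'}$ is

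$$\tilde\gamma=|t-t'|\ \text{ for }I,\qquad \tilde\gamma=\gamma+t+t'\ \text{ for the others.}$$

The average of $\lambda^\ell$ over $uM\le\ell<u'M$ is $O\big(1/(M(1-\lambda))\big)$. So when powers of (3.1) are averaged over such an interval, the part that is not slow tends to zero in operator norm. This includes any eigenvalues near $-1$.

#### Asymptotics of the rings

Approximate the test functions by step functions, and use (2.1) to control the traces. A single circle, together with the constant in (4.1), contributes

$$\mu(\varphi,t)=-2\varphi''(0)+\frac12\int_0^\infty\varphi(u)\sum_j\epsilon_je^{-u(t+\gamma_j/2)}\,du, \tag{4.2}$$

where the sum is over the $U_j$. A ring on two circles contributes

$$c(\varphi,t;\psi,t')=\int_0^\infty u\,\varphi(u)\psi(u)\sum e^{-u\tilde\gamma}\,du, \tag{4.3}$$

where the sum is over all $\nu$ slow eigenmatrices.

#### Asymptotics of the skeletons

By (3.4) we may take the limit one skeleton at a time. A skeleton with a short ladder has only $O(M^{b-1})$ choices of lengths, so by (3.3) it contributes $O(1/M)$. Any other skeleton contributes

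$$M^{-b}\sum_{\ell}w_\sigma(\ell/M)\,M^b\,{\rm val},\qquad w_\sigma(u)=\prod_i\varphi_i(u^{(i)})\,u_{(i)}.$$

Here $u^{(i)}$ is the total length of the arcs on circle $i$, and $u_{(i)}$ is the length of its first arc.

Approximate $w_\sigma$ by step functions. By (3.3) and the sentence following it, each ladder may be replaced by its slow part. This is a sum of terms $e^{-u\tilde\gamma}B_{ad}\bar B_{bc}/N$ for an antiparallel ladder, and $e^{-u\tilde\gamma}U_{ac}\bar U_{bd}/N$ for a parallel one.

The graph $\Gamma(\sigma)$ is now a disjoint union of cycles on $2b$ vertices. Each has length at least three, because the graph is reduced. The sum over indices factorizes into one trace for each cycle, and by (2.2) each trace is $O(N)$. As $M^bN^{-b}=N^{-2b/3}$, only the *triangular* skeletons survive, namely those whose cycles all have length three.

An end of an antiparallel ladder joins a row index to a column index. An end of a parallel ladder joins two indices of the same kind. Assign an edge of a triangle to the first or second summand of $\tilde H$ according as it is traversed along or against its circle. The three matrices are then matching blocks of three elements of $\mathcal S_N$, obtained from the chosen eigenmatrices by $*$ and $\theta$. So the trace divided by $N$ converges to a number $2\omega(abc)$.

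A triangular skeleton thus contributes $\int_{\mathbb R_+^b}w_\sigma W_\sigma\,du$. The function $W_\sigma$ depends only on the datum and the $t_i$, and $|W_\sigma|\le C^b$. Altogether

$$\lim_{N\to\infty}\mathbb E\prod_{i=1}^r{\rm Tr}\,F_{\varphi_i}(H_{t_i})=\sum\ \prod_{\{i\}}\mu_i\prod_{\{i,j\}}c_{ij}\ \sum_\sigma\int_{\mathbb R_+^b}w_\sigma W_\sigma\,du. \tag{4.4}$$

The outer sum is over divisions of $\{1,\dots,r\}$ into singletons, pairs and a remainder. The inner sum is over triangular skeletons on the remainder, and equals $1$ if the remainder is empty.

We also need to count triangular skeletons. Let $Y$ be a $b\times b$ GOE matrix with $\mathbb E\,Y_{ij}Y_{kl}=\delta_{il}\delta_{jk}+\delta_{ik}\delta_{jl}$. Each triangular skeleton with $l_i$ arcs on circle $i$ contributes $b^{2b/3}$ to $\mathbb E\prod_i{\rm Tr}\,Y^{l_i}$, and all other contributions are positive. This average is at most $b^{r'}\mathbb E\|Y\|^{2b}\le b^{r'}(Cb)^b$. Summing over the $l_i$,

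$$\#\{\text{triangular skeletons with $b$ ladders on $r'$ circles}\}\le C^b\,b^{b/3+r'}. \tag{4.5}$$

### 4.2 The point process

#### Tightness

Define the polynomial $J_n$ by

$$J_n(2\cos z)=\Big(\frac{\sin(nz/2)}{n\sin(z/2)}\Big)^4,\qquad J_n=a_0+\sum_{k=1}^{2n-2}a_kP_k.$$

It is the square of a real polynomial, and it is bounded below by a positive constant on $[2-n^{-2},\infty)$. Integration over $z$ gives $|a_k|\le1/n$ and $0\le a_0-a_2\le8/n^3$. By (3.5), $\|{\rm Tr}\,J_n(H_t)\|_{L^r}\le C_r(N/n^3+1)$ for $n\le\lceil M\rceil$. Taking $n=\lfloor M/\sqrt R\rfloor$ gives

$$\big\|\#\{j:X_j(t)\ge-R\}\big\|_{L^r}\le C_rR^{3/2},\qquad R\ge1. \tag{4.6}$$

For $R>M^2$ this bound is trivial.

For $n=\lceil M\rceil$ and $X>0$, the function $J_n(2+X/M^2)$ is increasing in $X$ and converges to $\big(\sinh(\sqrt X/2)/(\sqrt X/2)\big)^4$. So $\max_jX_j(t)$ is tight from above. The same argument applies to $-H_t$. In particular the edge process has subsequential limits for any finite set of parameter values.

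With $\hat\varphi(y)=\int\varphi(u)e^{iuy}du$, Poisson summation gives

$$F_\varphi(2\cos z)=\sum_{j\in\mathbb Z}\hat\varphi\big(M(z+2\pi j)\big).$$

Hence $F_\varphi(2+X/M^2)\to f_\varphi(X)$ locally uniformly. It also follows that $|F_\varphi(2+X/M^2)|\le C_R(1+|X|)^{-3}$ whenever $|2+X/M^2|\le2+R/M^2$. Together with (4.6), this shows that ${\rm Tr}\,F_\varphi(H_t)$ converges to $A_1(\varphi,t)$, jointly in law, along any subsequence for which the edge process converges. All moments are bounded, so (4.4) gives $\mathbb E\prod_iA_1(\varphi_i,t_i)$ in every such limit.

#### Uniqueness

The Gaussian $\varphi_s(u)=(4\pi s)^{-1/2}e^{-u^2/4s}$ has $f_{\varphi_s}(X)=e^{sX}$, and satisfies $u\varphi_s(u)\le Ce^{-u^2/8s}$. Take $\varphi_i=\varphi_{s_i}$ and $s=\max s_i$. Since $\sum_iu^{(i)}=2(u_1+\dots+u_b)$,

$$\int_{\mathbb R_+^b}|w_\sigma|\,du\le C^{r'}\int_{\mathbb R_+^b}e^{-(u_1+\dots+u_b)^2/2sr}du\le C^{r'}(Csr/b)^{b/2}.$$

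By (4.5) the inner sum in (4.4) converges absolutely, and is at most

$$C^{r'}\sum_{b\ge1}b^{r'}\big(C\sqrt{sr}\big)^b\,b^{-b/6}. \tag{4.7}$$

Multiply $\varphi_s$ by a smooth cutoff $\chi(u/R)$, with $0\le\chi\le1$ and $\chi=1$ near zero, and let $R\to\infty$. For $X\le0$ the resulting functions $f$ are bounded by $C(1+|X|)^{-3}$ uniformly in $R$. For $X>0$ they lie between $0$ and $e^{sX}$. By (4.6), (4.7) and Fatou's lemma, $\sum_je^{sX_j(t)}$ has finite moments. Dominated convergence then extends (4.4) to the $\varphi_{s_i}$. So the datum determines the Laplace transforms of all joint moment measures, and hence these measures.

Finally take all $s_i=1/r$. Then (4.7) is at most $(Cr)^{r'}$, while $|\mu|\le Cr^{3/2}$ and $|c|\le C$. In any limit process we therefore have

$$\mathbb E\,\#\{j:X_j(t)\ge-R\}^r\le e^R\,\mathbb E\Big(\sum_je^{X_j(t)/r}\Big)^r\le e^R(Cr)^{3r/2}.$$

Consider finitely many nonnegative bounded statistics, each vanishing on a left half line. By this bound, their square roots, with independent random signs, have finite exponential moments. Their joint law is thus determined by their joint moments. All subsequential limits coincide and depend only on the datum, which completes the proof of Theorem 1.

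## 5 Discussion

### 5.1 Asymptotic form of the covariance

We prove Theorem 2. We have $A_\alpha(\varphi,t)=A_1(\varphi_\alpha,\alpha t)$ with $\varphi_\alpha(u)=\alpha\varphi(\alpha u)$. For these test functions $w_\sigma$ is bounded uniformly in $\alpha$, and is supported where $u_1+\dots+u_b\le C/\alpha$. By (4.5), the inner sum in (4.4) is $O(1/\alpha)$ for a nonempty remainder.

In (4.2) and (4.3) a change of variables replaces each $\gamma$ by $\gamma/\alpha$. So $\mu+2\alpha^3\varphi''(0)$ and $c$ converge to the two expressions in (2.3). After the constant is subtracted, (4.4) becomes Wick's formula, which proves the Gaussian limit.

Clearly $\nu\ge p\ge1$. For the upper bound consider the $\nu$ unit tensors $B_{ad}\bar B_{bc}/N$ and $U_{ac}\bar U_{bd}/N$ formed from the slow eigenmatrices. Each has inner product $1+o(1)$ with $T$. Two of the same kind are orthogonal. Two of different kinds have inner product $N^{-2}$ times the trace of a product of four bounded matrices, which is $O(1/N)$. Bessel's inequality and (2.1) give $\nu\le K$. Equality holds for the direct sum of $K$ independent GUE matrices of equal size. This completes the proof.

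The two terms in the first kind of ring are the diffuson and cooperon contributions of Altshuler and Shklovskii [9]. The idea of forming an algebra from the almost fixed points of a completely positive map also appears in the work of Kitaev [10].

### 5.2 Connection with $\beta=1$, $2$ and $4$ initial conditions

We prove Theorem 3. Condition (a) says that $p=1$. Then $e$ and $1-e$ are minimal projections, so $\mathcal A$ is $\mathbb C\oplus\mathbb C$ or the algebra of $2\times2$ matrices.

In the first case there is only one datum, and it is that of the GUE. In the second case $e\mathcal A(1-e)$ is spanned by one element $v$. The datum is specified by the sign $\epsilon$ and the rate $\gamma\ge0$ in

$$\theta(v)=\epsilon v,\qquad \mathcal Lv=\gamma v.$$

Normalize the GOE and the GSE so that $\mathbb E H^2=I$, writing the latter as a complex matrix of even size. This differs from the normalization of [2], in the variables (1.2), by a factor $1+O(1/N)$, which has no effect at the edge. Both ensembles satisfy (1.4) and have $p=1$. For the GOE, $\Psi(I)=I$. For the GSE, $\Psi$ fixes the antisymmetric matrix defining the quaternion structure. So their data are $(\epsilon,\gamma)=(1,0)$ and $(-1,0)$.

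By (3.1), replacing $H$ by $H_{t_0}$ changes $\gamma$ to $2t_0$. By the Markov property of (1.1), it shifts the edge process by $t_0$. Theorem 1(ii) now gives (b), together with the last part of Theorem 3.

Conversely, Theorem 2 shows that the law of the limit determines the pair $(\nu,q_+-q_-)$. For the processes in (b) this pair is $(1,0)$ or $(2,\pm1)$. In each case $p=1$, which is (a). This completes the proof.

For the GSE we have $\nu=2$, whereas (1.3) with $\beta=4$ gives $1/2$. The factor of four has a simple origin. In the symplectic initial condition of [2] every level is doubled, so a sum over all $N$ levels is twice the sum over distinct levels. The value $1/2$ is recovered if both statistics are divided by two. With the statistics as defined, the two transitions have the same covariance in (2.3), and are distinguished by the sign of the mean.

### 5.3 Examples and scope

The scale $N^{-1/3}$ in Theorem 3 can be seen in a simple example. Take independent complex Gaussian entries, with the indices divided into two equal groups. Let the variance be $(2-\gamma/M)/N$ within a group and $\gamma/(MN)$ between groups. Then $\lambda_2(\Phi)=1-\gamma/M$, $p=2$ and $q_\pm=0$. For every finite $\gamma$ the limit has the same fluctuation constant as the two transitions of [2], but is neither of them.

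At the other extreme, if $K<2$ then $\nu=1$ along every subsequence with a datum, so the whole sequence has the GUE limit. For example, let $N=2^n$ and $H=|S|^{-1/2}\sum_{P\in S}g_PP$, where $S$ is any set of tensor products of Pauli matrices and the $g_P$ are independent standard Gaussians. Here $K=N^2/|S|$. Every $S$ containing at least a fixed fraction greater than one half of these matrices therefore gives the GUE edge. The fraction is optimal, since the real ones give the GOE.

We do not claim that different data always give different processes. The results also do not cover non-Gaussian entries, unbounded $K$, or the hard edge. The hard edge would require polynomials of degree of order $N$, beyond the range of (3.5).

## Appendix A

When the two sides of each vertex are the incoming and outgoing arcs of a directed graph, Lemma 1 is Hanauer's bound on feedback arc sets in maximum degree four [11]. The use of local reductions follows [11, 12], and random orders were used for that problem by Berger and Shor [13]. Parallel ladders give graphs which need not admit such an orientation, so we give full proofs.

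### Proof of Lemma 1

Put $s(\Gamma)=3g(\Gamma)-m(\Gamma)$, and let $o(\Gamma)$ be the number of vertices of odd degree. We prove by induction on $m$ that every reduced graph satisfies

$$s(\Gamma)\ge\min(o(\Gamma),4). \tag{A.1}$$

Isolated vertices are ignored. Two operations are used.

*Deletion.* Placing a vertex $v$ of type $(i,j)$ first in the order gives $s(\Gamma)\ge s(\Gamma-v)+3|i-j|-i-j$. The gains are as follows.

| Type | $(1,0)$ | $(2,0)$ | $(2,1)$ | $(1,1)$ | $(2,2)$ |
|---|---|---|---|---|---|
| Gain | $2$ | $4$ | $0$ | $-2$ | $-4$ |

*Splicing.* Let $v$ have type $(1,1)$ and distinct neighbours. Replace $v$ and its two edges by one edge, giving $\Gamma'$. In any order for $\Gamma'$, insert $v$ just after the earlier neighbour. This gives $\delta_v=1$ and changes no other $\delta$, so $s(\Gamma)\ge s(\Gamma')+2$. If $\Gamma'$ is not reduced, the new edge lies in an alternating 2-cycle. Removing that 2-cycle leaves a subgraph $\Gamma''$ of $\Gamma$ with $s(\Gamma)\ge s(\Gamma'')$.

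A sequence of these operations with total gain $4$, ending in a reduced graph, proves (A.1). So we may assume there is no vertex of type $(2,0)$. Deleting a vertex of type $(1,0)$ gains $2$ and lowers $o$ by at most $2$, so we may exclude these too. In a reduced graph two vertices are joined by at most two edges. If there are two, they lie on the same side at one of the vertices.

Suppose first that $o=0$. If a double edge joins $u$ to $v$ and lies on one side of $u$, delete $v$ and then $u$. The total gain is at least $-4+4=0$. Otherwise the graph is simple. If it has a vertex of type $(1,1)$, splice it. If not, delete any vertex. This costs $4$ and leaves $o=4$, so the induction hypothesis applies.

Now suppose that $o>0$. Every odd vertex $u$ has type $(2,1)$. Call its lone edge *light* and the other two *heavy*. We are done in each of the following cases.

1. Deleting $u$ does not lower $o$.
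2. The light edge leads to an odd vertex $w$, and is the only edge between $u$ and $w$. Deleting $w$ and then $u$ gains $4$.
3. Both heavy edges lead to the same vertex. Then case 1 or case 2 applies, according as the light edge leads to an even or an odd vertex.
4. The light edge and a heavy edge lead to the same vertex $w$. They lie on the same side of $w$. If $w$ has type $(2,2)$, deleting $u$ and then $w$ gains $4$. Otherwise case 3 applies to $w$.

In the remaining situation every odd vertex has three distinct neighbours. Its light neighbour is even and its heavy neighbours are odd. The heavy edges therefore form disjoint cycles of length at least three on the odd vertices, and $o\ge4$ since $o$ is even. Deleting an odd vertex lowers $o$ by exactly $2$, which suffices if $o\ge6$.

If $o=4$, the heavy edges form a cycle $u,v,y,v'$. Delete $u$, and then splice $v$. If the result is reduced, we have gained $2$ and two odd vertices remain, so $s\ge4$. Otherwise the new edge forms an alternating 2-cycle with the light edge of $y$. After its removal $y$ has type $(1,0)$. Deleting $y$ and then $v'$ gains $2+2$. This proves (A.1). $\square$

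### Proof of Lemma 2

Put $Q=480$. Decompose the edges into closed trails as follows. At a vertex of type $(1,1)$ join its two edges. At a vertex of type $(2,2)$ join the two edges on each side. Call each such junction a *passage*. There are $m$ passages.

Orient the trails and cut them into *runs* of consecutive passages. A trail with at most $Q$ passages forms one run. A longer trail is cut into runs of between $Q/2$ and $Q$ passages. Give the runs independent uniform times in $(0,1)$. Order the passages by these times, and within a run by position. Order the vertices by their first passages.

Call $v$ *regular* if none of its passages is at an end of a run, and neither $v$ nor any neighbour lies on a cycle of length at most $Q+2$. By hypothesis, at most $5m/Q+4m/Q$ vertices are not regular. For regular $v$, the runs through $v$ and the other runs through its neighbours are all distinct. Indeed, a coincidence would give a cycle of length at most $Q+2$ through $v$ or a neighbour.

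Let $v$ be regular, and let $1-x$ be the time of its first passage. Its predecessor in that run is earlier than $v$. Given $x$, each other neighbour is later than $v$ with certainty if it has type $(1,1)$, and independently with probability $x$ if it has type $(2,2)$.

If $v$ has type $(1,1)$, then $x$ is uniform and $\mathbb E\delta_v\ge1/2$.

If $v$ has type $(2,2)$, then $x$ has density $2x$ and $\delta_v=|\xi_0-\xi_1-\xi_2|$. Here $\xi_0$ indicates that the successor at the first passage is later than $v$, and $\xi_1,\xi_2$ are the corresponding indicators for the neighbours at the second passage. There are three cases.

* If $\xi_1$ or $\xi_2$ is certain, then $\mathbb E\delta_v=\mathbb E(\xi_1+\xi_2-\xi_0)\ge\mathbb Ex=2/3$.
* If only $\xi_0$ is certain, then $\mathbb E\delta_v=\mathbb E(x^2+(1-x)^2)=2/3$.
* If none is certain, then $\mathbb E\delta_v=\mathbb E(3x-4x^2+2x^3)=4/5$.

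Let $n_1$ and $n_2$ be the numbers of vertices of types $(1,1)$ and $(2,2)$, so that $m=n_1+2n_2$. At least $n_2-2n_1$ vertices of type $(2,2)$ have no neighbour of type $(1,1)$. Using $\frac2{15}z_+\ge\frac1{15}z$, we obtain

$$g\ge\frac{n_1}2+\frac{2n_2}3+\frac{n_2-2n_1}{15}-\frac45\cdot\frac{9m}Q=\frac{11m}{30}-\frac{3m}{200}\ge\frac{7m}{20}.\qquad\square$$

## References

[1] F.J. Dyson, A Brownian-motion model for the eigenvalues of a random matrix, J. Math. Phys. 3 (1962) 1191.

[2] P.J. Forrester, T. Nagao and G. Honner, Correlations for the orthogonal-unitary and symplectic-unitary transitions at the hard and soft edges, Nucl. Phys. B 553 (1999) 601; arXiv:cond-mat/9811142.

[3] O.N. Feldheim and S. Sodin, A universality result for the smallest eigenvalues of certain sample covariance matrices, Geom. Funct. Anal. 20 (2010) 88.

[4] B. Eisley and A. Zhang, Universality of the Mehta-Pandey ensembles, arXiv:2612.06497.

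[5] J. Alt, L. Erdős, T. Krüger and D. Schröder, Correlated random matrices: band rigidity and edge universality, Ann. Probab. 48 (2020) 963.

[6] L. Erdős and J. Lee, Mesoscopic eigenvalue statistics for correlated random matrices, arXiv:2607.05848.

[7] A.S. Bandeira, M.T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, Invent. Math. 234 (2023) 419.

[8] S. Sodin, The spectral edge of some random band matrices, Ann. of Math. 172 (2010) 2223.

[9] B.L. Altshuler and B.I. Shklovskii, Repulsion of energy levels and conductivity of small metal samples, Sov. Phys. JETP 64 (1986) 127.

[10] A. Kitaev, Almost-idempotent quantum channels and approximate $C^*$-algebras, arXiv:2405.02434.

[11] K. Hanauer, Linear orderings of sparse graphs, doctoral thesis, University of Passau (2017).

[12] G. Gutin, H. Lei, A. Yeo and Y. Zhou, Upper bounds on minimum size of feedback arc set of directed multigraphs with bounded degree, arXiv:2409.07680.

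[13] B. Berger and P.W. Shor, Tight bounds for the maximum acyclic subgraph problem, J. Algorithms 25 (1997) 1.
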